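# Unit-Norm Instruments for Least-Squares Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bradtke and Barto conjectured that the convergence time of a temporal difference (TD) algorithm is linear in the TD error variance, $\sigma_{\rm TD}$. We ask whether such a law can hold with the same constant on every Markov chain. We show that it fails for Least-Squares TD, and for every variant whose instrumental variable is a fixed function of the current features. We then define Unit-Instrument TD (UI TD), for which it holds up to a logarithm. Suppose that the value function is linear in $m$ bounded features and bounded by $B$, and let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. The expected sum of the first $T$ absolute prediction errors of UI TD is of order $H\sqrt{m\sigma_{\rm TD}T\log T}+HmB\log T$. No mixing time or eigenvalue of the feature covariance appears, and only second moments are needed. UI TD costs $O(m^2)$ per step, is not told $\sigma_{\rm TD}$, and never meets a singular matrix. A lower bound shows that both terms, including their logarithms, are necessary.

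**Keywords:** Reinforcement learning, Temporal Difference Methods, Instrumental Variables, Minimax Rates

## 1. Introduction

Least-Squares TD (LS TD) estimates a value function by using the current feature vector as an instrumental variable (Bradtke & Barto, 1996). Its authors also proposed one number, the TD error variance $\sigma_{\rm TD}$, as a measure of the difficulty of a prediction problem, and conjectured that convergence time is linear in it. Their experiments varied $\sigma_{\rm TD}$ by rescaling the rewards of a given chain. This rescales the error of LS TD as well, so a linear law is to be expected whenever the error decays as $t^{-1/2}$. It leaves open whether $\sigma_{\rm TD}$ can be used to compare *different* chains. Since $\sigma_{\rm TD}$ is an average over states, it does not record where the noise occurs, how influential the noisy states are, or how fast the chain mixes.

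We show that a suitable algorithm needs none of this information. Up to logarithmic factors, Unit-Instrument TD (UI TD) reaches mean absolute error $\epsilon$ in

$$
m\left[\frac{\sigma_{\rm TD}}{(1-\gamma)^2\epsilon^2}+\frac{B}{(1-\gamma)\epsilon}\right]\tag{1}
$$

steps on every chain whose value function is linear in $m$ features and bounded by $B$. Its worst-case error is optimal to within an absolute constant. The choice of instrument is essential. For each fixed instrument there is a three-state chain on which the cumulative error is of order at least $\sqrt T$, while that of UI TD is $O(\log T)$.

Sections 2 and 3 describe the prediction problem and LS TD, and Section 4 reviews earlier results. Section 5 defines and analyzes UI TD. Section 6 proves its optimality, and Section 7 treats fixed instruments.

## 2. Markov Prediction and the TD Error Variance

Let $x_1,x_2,\dots$ be a finite Markov chain. We call it ergodic if it is irreducible. The reward $r_t$ has finite variance, and the law of $(r_t,x_{t+1})$ given the past depends only on $x_t$. For $0\le\gamma<1$, the value function is $V(x)=E[\sum_{k\ge1}\gamma^{k-1}r_k\mid x_1=x]$.

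State $x$ has a feature vector $\phi_x\in\mathbb R^m$, and we write $\phi_t=\phi_{x_t}$. Throughout, features are scaled so that $\|\phi_x\|\le1$. After seeing $\phi_1,r_1,\dots,r_{t-1},\phi_t$, an algorithm issues a prediction $\hat V_t$ of $V(x_t)$.

*Table 1.* Notation.

| Symbol | Meaning |
|---|---|
| $A'$, $\lVert\cdot\rVert$ | transpose; Euclidean or operator norm |
| $H$ | $1/(1-\gamma)$ |
| $B$ | an upper bound on $\max_x\lvert V(x)\rvert$ |
| $\varepsilon_t$ | the TD error of the true value function, $r_t+\gamma V(x_{t+1})-V(x_t)$ |
| $\sigma_T$ | $T^{-1}\sum_{t\le T}E\varepsilon_t^2$ |
| $\mathcal E_T$ | the cumulative error, $\sum_{t\le T}\lvert\hat V_t-V(x_t)\rvert$ |

By the Bellman equation, $\varepsilon_t$ has mean zero given the history up to $x_t$. If the chain starts from a stationary distribution $\pi$, then $\sigma_T$ does not depend on $T$ and equals Bradtke and Barto's $\sigma_{\rm TD}$. As in their notation, $\sigma$ denotes a variance.

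## 3. Instrumental Variables and LS TD

If $V(x)=\phi_x'\theta^*$, then $r_t=(\phi_t-\gamma\phi_{t+1})'\theta^*+\varepsilon_t$. The regressor in this equation is correlated with the noise. Any vector determined by time $t$ is uncorrelated with $\varepsilon_t$, and so is a candidate instrument.

A *fixed instrument* is a map $g:\mathbb R^m\to\mathbb R^m$. It predicts $\hat V_t=\phi_t'\theta_t$, where $\theta_t$ solves

$$
\sum_{k<t}g(\phi_k)\big[r_k-(\phi_k-\gamma\phi_{k+1})'\theta_t\big]=0.\tag{2}
$$

LS TD takes $g(\phi)=\phi$. The normalized rule NTD(0) of the same paper moves along $g(\phi)=\phi/(c+\phi'\phi)$. Recursive LS TD (RLS TD) adds a multiple of $I$ to the matrix in (2) and updates the inverse in $O(m^2)$ operations. Its analysis assumes that this matrix never becomes singular.

## 4. Previous Convergence Results

The closest result is due to Duan, Wang and Wainwright (2021), who bound the squared error of regularized kernel LS TD in terms of the variance of the Bellman residual. In our setting this variance is $\sigma_{\rm TD}$. They assume independent transitions and a minimum sample size. Their bound also contains a uniform bound on the orthonormalized features, which can be arbitrarily large for features in the unit ball. Duan and Wainwright (2022) treat a single trajectory under a mixing condition.

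Instance-dependent bounds for TD and its refinements involve the full noise covariance, together with conditioning or mixing constants (Mou, et al., 2021, Li, Lan & Pananjady, 2021). Recent analyses reduce the role of conditioning, but use independent samples (Kobeissi & Berthier, 2026) or retain the mixing time (Lee & Orabona, 2026). The pathwise bound of Lazaric, Ghavamzadeh and Munos (2012) needs no mixing. It depends on the smallest positive eigenvalue of the sample Gram matrix, and it measures the noise by the range of $V$. We know of no earlier bound in terms of $\sigma_{\rm TD}$ that is free of all these quantities.

Several ingredients of our algorithm have precedents.

- Weighting an observation inversely to its uncertainty is used in linear bandits (He, et al., 2022, Zhao, et al., 2023) and is related to $\ell_1$ Lewis weights (Cohen & Peng, 2015). Zhao et al. obtain regret bounds in terms of the unknown total variance. In those problems the regressor is uncorrelated with the noise and the matrix is symmetric.
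- Data-dependent instruments are classical (Young, 1984). Ueno et al. (2008) identify the instrument that minimizes the asymptotic variance of LS TD on a given chain.
- Directional forgetting comes from system identification (Kulhavý, 1987), as does the use of a log-determinant to bound a sum of gains (Lai & Wei, 1982).
- Entering the current features before their reward arrives is a device of Vovk (2001) and Azoury and Warmuth (2001). It also appears in pathwise LS TD.

What we believe to be new is an instrument that makes the determinant of the nonsymmetric TD matrix increase along every trajectory.

## 5. A Unit-Instrument Approach to TD Learning

### 5.1. *Algorithm UI TD*

If instruments $\rho_t$ have length at most one, then $E\|\sum_{t\le T}\rho_t\varepsilon_t\|^2\le T\sigma_T$, whichever states carry the noise. The difficulty is to choose their directions so that $\sum_t\rho_t(\phi_t-\gamma\phi_{t+1})'$ becomes large. Up to a boundary term, this matrix equals $\sum_t(\rho_t-\gamma\rho_{t-1})\phi_t'$. In this form each instrument is chosen after the feature vector that it multiplies has been seen, and it competes with a vector of length only $\gamma$. We point it in the direction that increases the determinant most.

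Fix $\beta>0$ and let $A_0=\beta I$, $b_0=v_0=0$ and $r_0=0$. Write $C_t=A_t^{-1}$. On observing $\phi_t$, set

$$
q_t=C_{t-1}'\phi_t,\qquad \rho_t=\frac{q_t}{\|q_t\|},\qquad f_t=\big(1+(1-\gamma)\|q_t\|\big)^{-1/2},\tag{3}
$$

with $\rho_t=0$ if $q_t=0$. The matrix $F_t=I-(1-f_t)\rho_t\rho_t'$ shrinks the direction $\rho_t$ by the factor $f_t$. Put $v_t=F_t\rho_t=f_t\rho_t$ and $u_t=\rho_t-\gamma v_{t-1}$. UI TD is defined by

$$
A_t=F_t\,(A_{t-1}+u_t\phi_t'),\qquad b_t=F_t\,(b_{t-1}+v_{t-1}r_{t-1}),\qquad \theta_t=C_tb_t,\tag{4}
$$

and it predicts $\hat V_t=\phi_t'\theta_t$. The factor $F_t$ discards part of the accumulated noise each time that noise affects a prediction. Figure 1 gives an implementation with $O(m^2)$ time and memory per step.

```
1  C ← I/β,  b ← 0,  v ← 0.
2  for t = 1, 2, ... {
3      Observe r_{t-1} and φ_t.
4      q ← C'φ_t,  ρ ← q/‖q‖,  f ← (1 + (1-γ)‖q‖)^(-1/2),  u ← ρ - γv.
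5      C ← C - (Cu)q'/(1 + q'u),  b ← b + v r_{t-1}.
6      θ_t ← Cb.  Predict φ_t'θ_t.
7      C ← C + (1/f - 1)(Cρ)ρ',  b ← b - (1-f)(ρ'b)ρ,  v ← fρ.
8  }
```

*Figure 1.* UI TD in recursive form.

### 5.2. *Behavior along an Arbitrary Trajectory*

The next three lemmas, proved in Appendix A, hold for any rewards and any sequence of features in the unit ball. Define

$$
D_t=1+q_t'u_t,\qquad h_t=1-f_t^2,\qquad L_T=2m\log\Big(1+\frac{2T}{m\beta}\Big).
$$

The first lemma shows that UI TD needs no nonsingularity assumption.

LEMMA 1 *For all $t$ and $T$, (1) $A_t$ is invertible and $D_t\ge1+(1-\gamma)\|q_t\|$; (2) $\det A_t\ge\det A_{t-1}$; (3) $\|A_T\|\le\beta+2T$; and (4) $\sum_{t\le T}h_t\le L_T$.*

To follow the error, fix any $\theta\in\mathbb R^m$ and let

$$
\delta_t=r_t+\gamma\phi_{t+1}'\theta-\phi_t'\theta,\qquad \xi_1=-\beta\theta,\qquad \xi_{t+1}=F_t\xi_t+v_t\delta_t .
$$

LEMMA 2 *For all $t$, (1) $\theta_t-\theta=C_tF_t(\xi_t-\rho_t\phi_t'\theta)$; and (2) $\phi_t'(\theta_t-\theta)=w_t(\rho_t'\xi_t-\phi_t'\theta)$, where $w_t=\|q_t\|/D_t$ satisfies $0\le w_t\le Hh_t$.*

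Only the component of $\xi_t$ along $\rho_t$ affects the prediction, and this is the component that $F_t$ shrinks. The third lemma accounts for what is removed.

LEMMA 3 *There are vectors $a_t$ in a Hilbert space containing $\mathbb R^m$ such that (1) $\|a_t\|\le1$; (2) $a_t$ is determined by $\phi_1,\dots,\phi_t$; and (3) for all $T$,*

$$
\|\xi_{T+1}\|^2+\sum_{t\le T}h_t(\rho_t'\xi_t)^2=\|Z_T\|^2,\qquad\text{where }Z_T=-\beta\theta+\sum_{t\le T}a_t\delta_t .
$$

### 5.3. *Convergence of Algorithm UI TD*

THEOREM 1 (CUMULATIVE ERROR OF UI TD) *For any Markov chain and any initial distribution, if (1) $V(x)=\phi_x'\theta^*$ for all $x$; and (2) $|V(x)|\le B$ for all $x$; then for every $\beta>0$ and $T\ge1$, UI TD satisfies*

$$
E\,\mathcal E_T\le H\sqrt{L_T\big(T\sigma_T+\beta^2\|\theta^*\|^2\big)}+HL_TB.\tag{5}
$$

THEOREM 2 (CONVERGENCE OF UI TD FOR ERGODIC CHAINS) *If (1) the chain is ergodic; and (2) $V$ is linear in the features; then with probability 1, $\theta_t$ converges to the vector $\theta^*$ of least norm that represents $V$.*

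The choice of $\beta$ is not delicate. For any fixed $\beta$ and $\sigma_{\rm TD}>0$, the right side of (5) on a stationary chain is asymptotic to $H\sqrt{2m\sigma_{\rm TD}T\log T}$. If $\beta\|\theta^*\|\le B\sqrt m$, then $\|\theta^*\|$ matters only through the logarithm in $L_T$, and (5) gives the convergence time (1).

**Proof of Theorem 1:** Take $\theta=\theta^*$, so that $\delta_t=\varepsilon_t$. Lemma 2 gives

$$
\mathcal E_T\le H\sum_{t\le T}h_t|\rho_t'\xi_t|+HB\sum_{t\le T}h_t .
$$

By the Cauchy–Schwarz inequality and Lemmas 1 and 3, every trajectory therefore satisfies

$$
\mathcal E_T\le H\sqrt{L_T}\,\|Z_T\|+HL_TB.\tag{6}
$$

The terms $a_t\varepsilon_t$ are martingale differences, so $E\|Z_T\|^2\le\beta^2\|\theta^*\|^2+T\sigma_T$. Jensen's inequality now gives (5). ∎

**Proof of Theorem 2:** Let $S$ be the span of the features. By induction, $q_t$, $\rho_t$ and $b_t$ lie in $S$, and $A_t$ is block diagonal with respect to $S\oplus S^\perp$. The algorithm thus runs within $S$, and we may assume that $S=\mathbb R^m$.

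The Sherman–Morrison formula gives $C_t=C_{t-1}(I-u_tq_t'/D_t)F_t^{-1}$. Since $\|u_t\|\le2$, $D_t\ge1$ and $1/f_t\le e^{\|q_t\|}$,

$$
\|C_t'\phi\|\le e^{3\|q_t\|}\,\|C_{t-1}'\phi\|\qquad\text{for every }\phi.\tag{7}
$$

By the ergodic theorem there is a $c>0$ such that, with probability 1 and for all large $T$, the first $T$ steps contain at least $cT$ disjoint intervals that each visit every state. By Lemma 1, one of these intervals has $\sum h_t\le L_T/(cT)\le1/2$. Since $\|q_t\|=Hh_t/(1-h_t)$, the sum of $\|q_t\|$ over it is at most $\eta=2HL_T/(cT)$.

Let $s\le T$ be the last time in this interval. Applying (7) from a visit to $x$ onward gives $\|C_s'\phi_x\|\le\eta e^{3\eta}$ for every $x$. The features span $\mathbb R^m$, so $\|C_s\|=O(T^{-1}\log T)$. By Lemma 1, $\det A_T\ge\det A_s\ge\|C_s\|^{-m}$, and hence

$$
\|C_T\|\le\frac{\|A_T\|^{m-1}}{\det A_T}=O\big(T^{-1}\log^mT\big).
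$$

Doob's inequality gives $\Pr\{\max_{t\le2^j}\|Z_t\|>2^{2j/3}\}=O(2^{-j/3})$. By the Borel–Cantelli lemma and Lemma 3, $\|\xi_T\|=O(T^{2/3})$ with probability 1. Lemma 2 then yields $\|\theta_T-\theta^*\|\le\|C_T\|(\|\xi_T\|+B)\to0$. ∎

### 5.4. *Tail Bounds and Inexact Features*

Because (6) holds on every trajectory, tail bounds follow from those for martingales. Pinelis (1994) proved Bernstein's inequality for martingales in a Hilbert space. If the increments have norm at most $\varepsilon_{\max}$ and their conditional second moments sum to at most $s$, then with probability at least $1-\alpha$ the norm never exceeds

$$
\sqrt{2s\log(2/\alpha)}+\tfrac23\varepsilon_{\max}\log(2/\alpha).
$$

When the $\varepsilon_t$ satisfy these bounds, this quantity plus $\beta\|\theta^*\|$ may replace $\|Z_T\|$ in (6).

Suppose next that $V$ is not linear in the features. Take any $\theta$ and put $d_t=V(x_t)-\phi_t'\theta$. Then $\delta_t=\varepsilon_t+d_t-\gamma d_{t+1}$, and Lemma 2 gives

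$$
\hat V_t-V(x_t)=w_t\rho_t'\xi_t-w_tV(x_t)-(1-w_t)d_t,\qquad |1-w_t|\le H.
$$

The $d_t$ contribute at most $2\sum_{t\le T+1}|d_t|$ to $\|Z_T\|$. So (5) holds with $\theta$ in place of $\theta^*$, after adding

$$
H\big(1+2\sqrt{L_T}\big)\sum_{t\le T+1}E|d_t|
$$

to its right side.

Theorem 1 measures error at the states visited. Appendix B converts it into a bound for one final estimate under the stationary distribution, with the mixing time appearing only in a lower-order term.

## 6. The Best Possible Convergence Time

Let $\mathcal C(\sigma,B,R)$ be the class of ergodic chains, started from $\pi$, with $m$ features in the unit ball, $V(x)=\phi_x'\theta^*$, $\|\theta^*\|\le R$, $|V|\le B$ and $\sigma_{\rm TD}\le\sigma$. Define

$$
K=\frac{R}{B\sqrt m},\qquad n=m\log K,\qquad M=\min\Big\{T,\;Hn+\frac{H\sqrt{n\sigma T}}{B}\Big\}.
$$

The algorithm in the next theorem may be randomized, may know all these parameters, and may observe the states. As in Section 2, it sees a feature vector only on visiting its state.

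THEOREM 3 (LOWER BOUND FOR ALL ALGORITHMS) *If (1) $m\ge2$; (2) $\gamma\ge1/2$; and (3) $K\ge2$; then for every $\sigma\ge0$, every $T\ge1$ and every algorithm, there is a chain in $\mathcal C(\sigma,B,R)$ on which the expected number of times $t\le T$ with $|\hat V_t-V(x_t)|\ge B/4$ is at least $M/70$.*

THEOREM 4 (OPTIMALITY OF UI TD) *Let $m\ge2$ and $\gamma\ge1/2$. For $p\ge1$, let $\mathcal R_p(T)$ be the infimum over algorithms of the supremum over $\mathcal C(\sigma,B,R)$ of $E\sum_{t\le T}|\hat V_t-V(x_t)|^p$.*

*(1) If $K\ge\max\{T,2\}$, then*

$$
\tfrac1{70}(B/4)^pM\le\mathcal R_p(T)\le5(2B)^pM.
$$

*UI TD with $\beta=1/K$ and predictions clipped to $[-B,B]$ attains the upper bound for all $p$ and $\sigma$ at once.*

*(2) For fixed $\sigma,B,R>0$, as $T\to\infty$,*

$$
\frac1{560}-o(1)\le\frac{\mathcal R_1(T)}{H\sqrt{m\sigma T\log T}}\le\sqrt2+o(1).
$$

*UI TD with any fixed $\beta$ attains the upper bound.*

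The proof uses features that keep magnifying the part of $\theta^*$ that has not yet been revealed. A related effect rules out scale-free regret bounds for online regression in two or more dimensions (Chen, et al., 2026).

**Proof of Theorem 3:** Put $N=\lceil M/16\rceil$, and define $\lambda\in[\gamma,1)$ by $1-\lambda=\min\{1-\gamma,\,2n/M\}$. Let $\tau$ be the least positive integer with $\lambda^\tau\le1/2$. The chain moves deterministically around the cycle $1\to2\to\dots\to T\to1$. In this proof, subscripts on $\phi$ denote states.

*Values and rewards.* Call the states $1,\dots,N$ active, and mark the active states $N,N-\tau,N-2\tau,\dots$. Let $y_k=\pm B/2$ at marked states, with independent fair signs, and let $y_k=0$ elsewhere. Set

$$
V(i)=\sum_{k=i}^N\lambda^{k-i}y_k\quad(i\le N),\qquad V(i)=\gamma^{T+1-i}V(1)\quad(i>N).
$$

Since $\lambda^\tau\le1/2$, we have $|V|\le B$. The reward at $i$ is Gaussian with mean $V(i)-\gamma V(i+1)$, where state $T+1$ means state 1. Its variance is $\sigma T/N$ at active states and zero elsewhere. Thus $V$ is the value function and $\sigma_{\rm TD}=\sigma$. Inactive states pay zero, and the mean reward at $i<N$ is

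$$
y_i+(\lambda-\gamma)V(i+1).\tag{8}
$$

*Features.* Split the active states into at most $m-1$ consecutive segments of length at most $\ell=\lceil N/(m-1)\rceil$. Let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors. For $i$ in the $j$th segment, whose first state is $s_j$, let

$$
\phi_i=\frac{\lambda^{-(i-s_j)}}{K}\Big(\mathbf e_j-\frac1B\sum_{k=s_j}^{i-1}\lambda^{k-s_j}y_k\;\mathbf e_m\Big).
$$

For $i>N$, let $\phi_i=\gamma^{T+1-i}\mathbf e_1/K$. Take $\theta^*_j=KV(s_j)$ and $\theta_m^*=KB$, with any unused coordinates zero. Then $\phi_i'\theta^*=V(i)$ for all $i$, and $\|\theta^*\|\le KB\sqrt m=R$.

We have $\ell-1\le2(N-1)/m\le M/(8m)$. Also $\log(1/\lambda)\le2(1-\lambda)\le4n/M$, because $\lambda\ge1/2$. Hence $\lambda^{-(\ell-1)}\le\sqrt K$. The sum in the definition of $\phi_i$ is at most $B$ in absolute value, so $\|\phi_i\|\le\sqrt{2/K}\le1$. Every choice of signs therefore gives a chain in the class.

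*Testing a sign.* With probability $(T-N+1)/T\ge15/16$, the chain starts in state 1 or in an inactive state. It then visits $1,\dots,N$ in order within $T$ steps. Fix such a start and an active state $i$. Let $k\ge i$ be the next marked state, and condition on all signs except that of $y_k$. Since $k-i<\tau$, reversing this sign changes $V(i)$ by $B\lambda^{k-i}\ge B/2$.

The reversal changes no feature vector seen up to and including the visit to $i$. By (8), it changes the mean reward at $j<i$ by $(\lambda-\gamma)B\lambda^{k-j-1}$. If $\lambda=\gamma$, the two laws of the observations are therefore identical.

If $\lambda>\gamma$, then $1-\lambda=2n/M$ and $M>2Hn>5$. The definition of $M$ then forces $B^2M^2\le4H^2n\sigma T$. The Kullback–Leibler divergence between the two laws is at most

$$
\frac{(\lambda-\gamma)^2B^2}{2(\sigma T/N)(1-\lambda^2)}\le\frac{B^2NM}{4H^2n\sigma T}\le\frac NM\le\frac12 .
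$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

No prediction is at distance less than $B/4$ from both possible values of $V(i)$. Averaged over the sign, the error at $i$ is thus at least $B/4$ with probability at least $1/4$. The expected number of such errors, averaged over all signs, is at least $(15/16)N/4\ge M/70$. Some choice of signs attains this average. ∎

**Proof of Theorem 4:** The lower bound in (1) follows directly from Theorem 3. For the upper bound, $\beta=1/K$ gives $\beta^2\|\theta^*\|^2\le mB^2$ and $L_T\le2m\log(1+K^2)\le6n$. Since $m\le n/\log2$, Theorem 1 yields

$$
E\,\mathcal E_T\le9H\big(\sqrt{n\sigma T}+nB\big).
$$

Clipping increases no error and makes each error at most $2B$. The sum of the $p$th powers is then at most $\min\{(2B)^{p-1}\mathcal E_T,\,(2B)^pT\}$, which proves (1).

The upper bound in (2) follows from (5). For the lower bound, apply Theorem 3 to $\mathcal C(\sigma,T^{-1/4},R)$, which is a subclass for large $T$. For this class $n\sim(m/4)\log T$ and $M\sim HT^{1/4}\sqrt{n\sigma T}$. Multiplying $M/70$ by $T^{-1/4}/4$ gives the claim. ∎

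The case $p=2$ explains our use of absolute error. When the noise term dominates, the worst-case mean *squared* error is of order $BH\sqrt{n\sigma/T}$. Squared-error bounds of order $\sigma_{\rm TD}/T$, such as those of Duan et al., must therefore involve further properties of the chain or the features.

## 7. Fixed Instruments

It remains to see whether LS TD, or a normalized version of it, could have served instead. We take $m=2$ and assume only that $g$ maps linearly independent pairs to linearly independent pairs. Otherwise, (2) is singular at all times on some two-state chain with independent features.

Errors are truncated at 1, so that the result does not rest on occasional enormous estimates. If (2) has no solution, the estimate is regarded as infinite. If it has several, any one may be used.

THEOREM 5 (FAILURE OF FIXED INSTRUMENTS) *Fix $\gamma$ and $\theta^*\in\mathbb R^2$ with $\|\theta^*\|\le1$. For all sufficiently large $T$ and every such $g$, there is a three-state chain with (1) independent successive states; (2) feature vectors of length one and $V(x)=\phi_x'\theta^*$; (3) rewards bounded by 3; and (4) $\sigma_{\rm TD}=1/T$; on which the estimate (2) satisfies*

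$$
E\sum_{t\le T}\min\{1,|\hat V_t-V(x_t)|\}\ge\sqrt T/1000.
$$

On the same chain, Theorem 1 with $\beta=1$ bounds the cumulative error of UI TD by $O(H\log T)$. The proof uses the following lemma, proved in Appendix A.

LEMMA 4 *Among any $N\ge7$ pairwise linearly independent vectors in $\mathbb R^2$ there are three distinct ones such that $g_3=c_1g_1+c_2g_2$ with $|c_1|\ge|c_2|$ and $|c_1|\ge N/(2\pi)$.*

**Proof of Theorem 5:** Let $N=\lfloor\sqrt T\rfloor$, and apply Lemma 4 to the images under $g$ of the unit vectors at angles $\pi j/N$, $1\le j\le N$. Give states 1, 2 and 3 the three feature vectors $\psi_1,\psi_2,\psi_3$ so selected. Since $|\det(\psi_1,\psi_2)|\ge\sin(\pi/N)\ge2/N$, the coefficients of $\psi_3$ in the basis $\psi_1,\psi_2$ are at most $N/2$ in absolute value.

Draw states independently, giving state 3 probability $1/T$ and the other two equal probabilities. Let $r_t=(\phi_t-\gamma\phi_{t+1})'\theta^*+\varepsilon_t$, where $\varepsilon_t$ is an independent fair sign in state 3 and zero otherwise. Conditions (1)–(4) hold.

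Fix $t\in[T/2,T]$, and consider the event that

- $x_t=1$;
- state 3 has occurred exactly once before time $t$; and
- each of the four transitions within $\{1,2\}$ has occurred $t/4$ times, to within $T^{2/3}$.

The first two conditions are independent, with probabilities $1/2-o(1)$ and at least $0.3$. The third fails with probability $o(1)$, by Chebyshev's inequality. So the event has probability at least $1/8$ for large $T$, uniformly in $t$.

On this event, let $\theta_t$ solve (2). Write $e_i=\psi_i'(\theta_t-\theta^*)$, $\bar e=(e_1+e_2)/2$ and $U=\max\{|e_1|,|e_2|\}$. Then $|e_3|\le NU$. The residual in (2) on the one transition out of state 3 is $\Delta=\pm1-e_3+\gamma e_j$ for some $j\in\{1,2\}$, so $|\Delta|\ge1-(N+1)U$. Expanding (2) in the basis $g_1,g_2$ gives

$$
c_i\Delta=\sum_{k<t:\,x_k=i}(e_i-\gamma e_{x_{k+1}})=\frac t2(e_i-\gamma\bar e)+O(T^{2/3})\,U,\qquad i=1,2.\tag{9}
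$$

In particular $|c_1\Delta|\le2TU$. Either $(N+1)U\ge1/2$, or else $|\Delta|\ge1/2$ and $U\ge N/(8\pi T)$. In both cases $U\ge1/(26\sqrt T)$ for large $T$.

Since $|c_1|\ge|c_2|$, equation (9) also gives

$$
(1-\gamma)(e_1^2-e_2^2)=(e_1-\gamma\bar e)^2-(e_2-\gamma\bar e)^2\ge-O(T^{-1/3})\,U^2 .
$$

Hence $|e_1|\ge U/2\ge1/(52\sqrt T)$ for large $T$. This is the prediction error at time $t$. Summing over at least $T/2$ values of $t$ gives at least $\sqrt T/832$. ∎

Regularization does not rescue RLS TD. Take $m=1$, initial estimate 0 and initial matrix $\beta$. If $\beta\ge1$, use one noiseless state with feature $T^{-1/2}$ and $\theta^*=1$. The estimate stays at most $1/2$ up to time $T$. If $\beta<1$, take $\theta^*=0$ and add a state, drawn independently with probability $1/T$, that has feature 1 and reward $\pm1$. After exactly one visit to that state, the estimate is at least $1/5$ in absolute value. In either case $T\sigma_{\rm TD}\le1$, yet the expected cumulative error is of order at least $\sqrt T$.

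## 8. Conclusion

The TD error variance governs convergence time uniformly over Markov chains, provided that the instrument is adapted to the trajectory. UI TD achieves this at the cost of RLS TD, and Theorem 4 determines the resulting minimax error to within absolute constants. No fixed instrument in (2) has such a guarantee.

These are worst-case statements. The chains in Theorem 3 are periodic and grow with $T$, so the logarithm need not be present on a particular chain, where an instance-optimal method may do better. The analysis also uses consecutive transitions of the chain being evaluated, and does not cover off-policy data. We have not tested UI TD experimentally, and we do not know whether its guarantee can be obtained with $O(m)$ memory.

## Appendix A

### Proofs of Lemmas

**Proof of Lemma 1:** Suppose that $\det A_{t-1}>0$, as holds for $t=1$. Since $q_t'\rho_t=\|q_t\|$ and $\|v_{t-1}\|\le1$,

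$$
D_t=1+\|q_t\|-\gamma q_t'v_{t-1}\ge1+(1-\gamma)\|q_t\|=f_t^{-2}.
$$

From $\phi_t'=q_t'A_{t-1}$ we get $A_t=F_t(I+u_tq_t')A_{t-1}$. Therefore

$$
\frac{\det A_t}{\det A_{t-1}}=f_tD_t\ge\frac1{f_t}=(1-h_t)^{-1/2}\ge e^{h_t/2}.
$$

This proves (1) and (2) by induction, and shows that $\sum_{t\le T}h_t\le2\log(\det A_T/\beta^m)$.

The matrix $F_t$ is a contraction, and $u_t\phi_t'$ has rank at most one and norm at most 2. So each step increases the largest singular value of $A_t$, and also the sum of its singular values, by at most 2. The first fact gives (3). The second, with the inequality of arithmetic and geometric means, gives $\det A_T\le(\beta+2T/m)^m$, and hence (4). ∎

**Proof of Lemma 2:** We show by induction that $b_t-A_t\theta=F_t(\xi_t-\rho_t\phi_t'\theta)$. For $t=1$ this follows from $b_1=0$ and $A_1=F_1(\beta I+\rho_1\phi_1')$. If it holds at $t$, then (4) and $F_t\rho_t=v_t$ give

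$$
\begin{aligned}
F_{t+1}^{-1}(b_{t+1}-A_{t+1}\theta)&=F_t\xi_t-v_t\phi_t'\theta+v_tr_t-(\rho_{t+1}-\gamma v_t)\phi_{t+1}'\theta\\
&=\xi_{t+1}-\rho_{t+1}\phi_{t+1}'\theta .
\end{aligned}
$$

Multiplying the identity by $C_t$ proves (1). Next,

$$
\phi_t'C_tF_t=q_t'(I+u_tq_t')^{-1}=q_t'/D_t=w_t\rho_t'.
$$

Together with (1), this gives the identity in (2). Finally, Lemma 1 gives $w_t\le\|q_t\|/(1+(1-\gamma)\|q_t\|)=Hh_t$. ∎

**Proof of Lemma 3:** We use the standard dilation of a contraction to a rotation. Adjoin to $\mathbb R^m$ orthonormal vectors $o_1,o_2,\dots$. Let $Q_t$ be the rotation in the plane of $\rho_t$ and $o_t$ that sends $\rho_t$ to $f_t\rho_t+\sqrt{h_t}\,o_t$ and fixes the orthogonal complement of that plane. If $\rho_t=0$, let $Q_t=I$. Define

$$
Y_t=\xi_t+\sum_{k<t}\sqrt{h_k}\,(\rho_k'\xi_k)\,o_k .
$$

Since $Y_t$ is orthogonal to $o_t$,

$$
Q_tY_t=Y_t+(\rho_t'\xi_t)(Q_t\rho_t-\rho_t)=F_t\xi_t+\sum_{k\le t}\sqrt{h_k}\,(\rho_k'\xi_k)\,o_k .
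$$

Thus $Y_{t+1}=Q_tY_t+v_t\delta_t$. Put $a_t=(Q_t\cdots Q_1)^{-1}v_t$. Then $Y_{T+1}=Q_T\cdots Q_1Z_T$, and taking squared norms proves (3). Also $\|a_t\|=\|v_t\|\le1$, which is (1). By (3) and (4) of Section 5.1, $\rho_t$ and $f_t$ depend only on $\phi_1,\dots,\phi_t$, which gives (2). ∎

**Proof of Lemma 4:** Choose a pair with the largest absolute determinant, and map it linearly to the coordinate vectors. This preserves linear relations. By Cramer's rule, all the vectors now lie in $[-1,1]^2$.

Two of them, $g$ and $\tilde g$, span lines at an angle of at most $\pi/N$. Hence $|\det(g,\tilde g)|\le\sqrt2\,\pi\|g\|/N$. One of the two coordinate vectors, which we call $g_3$, satisfies $|\det(g,g_3)|\ge\|g\|/\sqrt2$. The coefficient of $\tilde g$ when $g_3$ is expanded in the basis $g,\tilde g$ is therefore at least $N/(2\pi)$ in absolute value. This exceeds 1, so $g_3$ is neither $g$ nor $\tilde g$. Name these two $g_1$ and $g_2$ so that $|c_1|\ge|c_2|$. ∎

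## Appendix B

### Error under the Stationary Distribution

Assume the conditions of Theorem 1 and a stationary start. Let $k\le T$ be such that every $k$-step transition law is within $T^{-2}$ of $\pi$ in total variation. After running UI TD, let $\tilde\theta$ minimize $\sum_{t\le T}|\phi_t'\theta-\hat V_t|$, and let $\tilde V(x)$ be $\phi_x'\tilde\theta$ clipped to $[-B,B]$. Writing $c$ for absolute constants, we show that

$$
E\sum_x\pi_x|\tilde V(x)-V(x)|\le\frac{8\,E\,\mathcal E_T}{T}+\frac{c\,Bkm\log(eT)}{T}.\tag{10}
$$

Comparing $\tilde\theta$ with $\theta^*$ gives $\sum_{t\le T}|\tilde V(x_t)-V(x_t)|\le2\mathcal E_T$.

We use the following uniform bound (Haussler, 1992). Given $N$ independent samples and a class of $[0,1]$-valued functions of pseudo-dimension $d$, with probability at least $1-\alpha$ every function has expectation at most twice its sample mean plus $c\,[d\log(eN)+\log(1/\alpha)]/N$. The functions $|\mathrm{clip}(\phi_x'\theta)-V(x)|/(2B)$ have pseudo-dimension $O(m)$, because each subgraph is a union of two sets from classes of VC dimension at most $m$.

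Take $N=\lfloor T/k\rfloor$ and $\alpha=T^{-2}$. For $1\le j\le k$, the sequence $x_j,x_{j+k},\dots,x_{j+(N-1)k}$ is within $N/T^2$ in total variation of an independent sample from $\pi$. The uniform bound therefore holds for all $k$ sequences, except with probability at most $k(N+1)/T^2\le2/T$. Averaging over the sequences, using $kN\ge T/2$, and bounding the error by $2B$ on the exceptional event gives (10). ∎
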